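\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{conj}[equation]{Conjecture}
\newcommand{\Com}{\mathbb{C}}
\newcommand{\nor}{\mathsf{n}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\der}{\mathrm{d}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\width}{width}

\begin{document}
\title{Optimisation of high Dirac eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We minimise the $k$-th positive eigenvalue $\lambda_k$ of the planar Dirac operator with mass~$m$ and infinite-mass boundary conditions among sets of unit area. Among convex domains, and among polygons with at most $n\geq4$ sides, convex or not, the infimum of $\lambda_k^2$ is $\pi^2k+2m\sqrt{2k}+O(1)$. Thus P\'olya's inequality fails, and $\pi^2$ is the sharp replacement for the Weyl constant~$4\pi$ in these classes. Convex optimisers collapse: they are asymptotically rectangles of aspect ratio~$2k$. This extends to all large indices an anomaly that Antunes, Bento and Krej\v{c}i\v{r}\'{\i}k found numerically for the third eigenvalue. For triangles the constant remains~$4\pi$. For arbitrary Lipschitz sets we prove a lower bound of order~$k$ that does not depend on the topology.
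\end{abstract}

\maketitle

\section{Introduction}

\subsection{Prologue}
Two shapes occur in the legend of Dido. Geometers remember the round plot of land, but the queen obtained it by first cutting an oxhide into thin strips. Spectral optimisation has mostly been about the first shape, and for the Dirichlet Laplacian symmetry is favoured even at high energies: the rectangle of given area that minimises the $k$-th eigenvalue tends to the square as $k\to\infty$~\cite{AF}. We show that a relativistic particle prefers the strip.

\subsection{The problem}
Let $\Omega\subset\mathbb{R}^2$ be a bounded Lipschitz open set. We regard its outward unit normal~$\nor$ as a complex number. For $m\geq0$ consider
\begin{equation}\label{operator}
 H=\begin{bmatrix} m&-i(\partial_1-i\partial_2)\\ -i(\partial_1+i\partial_2)&-m\end{bmatrix}
 \qquad\text{in}\qquad L^2(\Omega;\Com^2),
\end{equation}
with the infinite-mass boundary condition
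\begin{equation}\label{bc}
 u_2=i\nor\,u_1\qquad\text{on}\qquad\partial\Omega .
\end{equation}
The spectrum consists of eigenvalues $\pm\lambda_k$, where $m<\lambda_1\leq\lambda_2\leq\dots$. We write
\[
 E_k(\Omega,m)=\lambda_k^2-m^2 .
\]

For $k=1$ the known minimisers at fixed area are the classical ones. Ammari and Qiu~\cite{AQ} showed that the disk is optimal among simply connected domains. Krej\v{c}i\v{r}\'{\i}k, Lotoreichik and Sannipoli~\cite{KLS} showed that the square is optimal among rectangles, as conjectured in~\cite{BK}.

Higher eigenvalues were explored numerically by Antunes, Bento and Krej\v{c}i\v{r}\'{\i}k~\cite{ABK}. Their findings agree with the Dirichlet picture, with one exception. For $m=1$ and unit area, $\lambda_3$ is not minimised by the disk, and the best rectangle is far from the square: its longer side is about~$2.2$. This might be an accident of one index, or the first instance of a different law. We therefore ask, for the classes of shapes considered in~\cite{ABK} and for convex domains:
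\begin{description}
\item[(Q1)] How small can $\lambda_k$ be at fixed area?
\item[(Q2)] Which shapes are optimal when $k$ is large?
\end{description}
For a fixed regular domain, Weyl's law gives $E_k|\Omega|\sim4\pi k$. For the Dirichlet Laplacian, P\'olya conjectured that no choice of shape can beat the corresponding value, and a proof for simply connected planar domains has recently been announced~\cite{TW}.

\subsection{The results}
A \emph{polygonal set} is a bounded Lipschitz open set whose boundary consists of finitely many segments. It may be disconnected or have holes. We call $\Omega$ \emph{admissible} if it is a bounded convex domain or a polygonal set. Put $n(\Omega)=1$ if $\Omega$ is convex, and otherwise let $n(\Omega)$ be the number of vertices.

\begin{theorem}\label{Thm.Polya}
There is an absolute constant $C$ such that, for every admissible $\Omega$, every $m\geq0$ and every $k\geq1$,
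\[
 (\lambda_k^2-m^2)\,|\Omega|\;\geq\;\pi^2k-C\,n(\Omega).
\]
\end{theorem}

The constant $\pi^2$ is sharp, and so is the linear dependence on $n(\Omega)$. In fact we determine the optimal value, including its dependence on the mass, up to a bounded error. As in~\cite{ABK}, let $\nu_1(s)\in[\frac\pi2,\pi)$ be the root of $\nu\cos\nu+s\sin\nu=0$. Set
\begin{equation}\label{G}
 G_k(m)=\min_{b>0}\left\{\frac{\nu_1(mb)^2}{b^2}+\pi^2k^2b^2\right\}.
\end{equation}

\begin{theorem}\label{Thm.value}
There are absolute constants $c,C>0$ with the following property. Let $\mathcal A$ be a class of admissible sets of unit area with $n(\Omega)\leq n$, containing all rectangles of unit area. If $0\leq m\leq c\sqrt k$, then
\[
 G_k(m)-Cn\;\leq\;\inf_{\Omega\in\mathcal A}E_k(\Omega,m)\;\leq\;G_k(m).
\]
In particular, for fixed $m\geq0$ and $n$,
\[
 \inf_{\Omega\in\mathcal A}\lambda_k^2=\pi^2k+2m\sqrt{2k}+O(1)\qquad\text{as }k\to\infty .
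\]
\end{theorem}

This answers (Q1) for rectangles, for quadrilaterals, for polygons with at most $n\geq4$ sides and for convex domains. Some restriction on the mass is necessary, because $G_k(m)\to2\pi^2k>4\pi k$ as $m\to\infty$. The next theorem answers (Q2) for convex shapes. It applies to every convex minimiser in a class as above, and also to approximate minimisers.

\begin{theorem}\label{Thm.shape}
Fix $m,B\geq0$. Let $\Omega_k$ be convex domains of unit area with $E_k(\Omega_k,m)\leq G_k(m)+B$. Then their diameter and minimal width satisfy
\[
 \diam\Omega_k=\sqrt{2k}+O(1),\qquad \width\Omega_k=\frac1{\sqrt{2k}}+O\Big(\frac1k\Big).
\]
Hence $\Omega_k$ fills all but a fraction $O(k^{-1/2})$ of a rectangle of aspect ratio $2k+O(\sqrt k)$.
\end{theorem}

So, whatever the mass, the disk and each regular polygon with at least four sides are optimal in their classes for at most finitely many~$k$. For $k=3$ the leading term $\sqrt{2k}\approx2.45$ is already close to the length computed in~\cite{ABK}. Triangles behave differently.

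\begin{theorem}\label{Thm.tri}
For fixed $m\geq0$, the infimum of $\lambda_k^2$ over triangles of unit area is $4\pi k+o(k)$.
\end{theorem}

Without any constraint on the shape one can go below~$\pi^2$, for instance with $k$ equal disks. However, no amount of holes or boundary oscillation can change the order of growth.

\begin{theorem}\label{Thm.general}
For every bounded Lipschitz open set $\Omega$, every $m\geq0$ and every $k\geq1$, one has $(\lambda_k^2-m^2)|\Omega|\geq k/2000$.
\end{theorem}

The reason for the collapse is that the transverse momenta in a massless strip are half-integer multiples of $\pi$ divided by the width. A strip carrying only the first transverse mode can then hold $4/\pi$ times as many states per unit area as the plane. The work lies in showing that no admissible shape does better, with an error independent of its size. Two-term Weyl asymptotics do not detect the effect: the massless problem has no perimeter term~\cite{BM}.

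Related phenomena are known for other problems. Laugesen and Liu~\cite{LL} found that optimal ellipses can degenerate when one counts points of a sufficiently shifted lattice. For the Robin Laplacian with a fixed parameter, thin rectangles and unions of equal pieces lower even the order of growth~\cite{AFK,FK}. Frank and Larson~\cite{FL} describe Riesz means of the Laplacian on collapsing convex sets by integrals over cross-sections, and Proposition~\ref{Prop.convex} is in that spirit. The closest earlier bound for higher Dirac eigenvalues is Martynyuk's theorem on the sphere~\cite{M}. It yields the constant $2\pi$ for smooth simply connected domains (see Section~\ref{Sec.general}), which for $k=1$ is the bound of~\cite{BFSV}. Our upper bound uses the trial functions of~\cite{ABK}, an idea attributed there to Le~Treust.

\subsection{The structure}
Section~\ref{Sec.method} reduces the problem to a counting problem in which domains may be cut. Rectangles and their small deformations are treated in Section~\ref{Sec.rect}. Convex domains, triangles and polygons follow in Sections~\ref{Sec.convex}, \ref{Sec.tri} and~\ref{Sec.poly}. Theorems~\ref{Thm.Polya}, \ref{Thm.value} and~\ref{Thm.shape} are deduced in Section~\ref{Sec.opt}, and Section~\ref{Sec.general} concerns general sets.

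\subsection{Epilogue}
We have not determined the sharp constant in Theorem~\ref{Thm.general}. Our guess is stated as Conjecture~\ref{Conj.disks}. The constants $C$ are not evaluated, so the first three theorems do not identify the optimiser for any particular small~$k$. In particular, they do not address the conjecture of~\cite{ABK} that regular polygons minimise~$\lambda_1$.

\section{The method}\label{Sec.method}

\subsection{Preliminaries}
Let $D$ be the operator~\eqref{operator} with $m=0$, so that $H=D+m\sigma_3$ with $\sigma_3=\operatorname{diag}(1,-1)$. We use the following facts from~\cite{BHSS}. Spinors smooth up to the boundary are dense in $\{u\in H^{1/2}(\Omega;\Com^2):Du\in L^2\}$, and the trace maps this space continuously into $L^2(\partial\Omega;\Com^2)$. The operator $H$ is self-adjoint, with compact resolvent, on the subspace $\dom H$ defined by~\eqref{bc}.

For $u\in\dom H$, integration by parts gives
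\begin{equation}\label{anti}
 2\operatorname{Re}\,(Du,\sigma_3u)=2\operatorname{Re}\int_{\partial\Omega}(-i\bar\nor)\,\bar u_1u_2=\|u\|_{\partial\Omega}^2 .
\end{equation}
The spectrum of $H$ is symmetric, by the conjugation $(u_1,u_2)\mapsto(\bar u_2,\bar u_1)$. Therefore $E_k(\Omega,m)$ is the $2k$-th eigenvalue of the form
\begin{equation}\label{form}
 \|Hu\|^2-m^2\|u\|^2=\|Du\|^2+m\|u\|^2_{\partial\Omega},\qquad u\in\dom H .
\end{equation}
In particular,
\begin{equation}\label{scaling}
 E_k(\Omega,m)\geq E_k(\Omega,0),\qquad E_k(t\Omega,m/t)=t^{-2}E_k(\Omega,m).
\end{equation}
Let $\cD(\Omega)\subset\dom H$ be the space of $u\in H^1(\Omega;\Com^2)$ satisfying~\eqref{bc}.

\begin{lemma}\label{Lem.H1}
\emph{(i)} If $\Omega$ is polygonal, the codimension of $\cD(\Omega)$ in $\dom H$ is at most the number of reflex vertices, and $\|Du\|=\|\nabla u\|$ on $\cD(\Omega)$.

\emph{(ii)} If $\Omega$ is convex, then $\cD(\Omega)=\dom H$ and $\|Du\|\geq\|\nabla u\|$ on this space.
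\end{lemma}

These facts are essentially known; for the $H^1$-regularity in~(ii), see~\cite{P}.

\begin{proof}
(i) By \cite{LO,PV} and localisation at the vertices, the restriction of $D$ to $\cD(\Omega)$ is closed and symmetric, and both its deficiency indices equal the number of reflex vertices. This gives the codimension. If $u\in\cD(\Omega)$ is smooth and vanishes near the vertices, then, with $\partial_\tau$ the tangential derivative,
\[
 \|Du\|^2-\|\nabla u\|^2=\operatorname{Im}\int_{\partial\Omega}(\bar u_1\partial_\tau u_1-\bar u_2\partial_\tau u_2)=0,
\]
because $\nor$ is constant on each side. Such spinors are dense in $\cD(\Omega)$. Indeed, truncation of $|u|$ and logarithmic cut-offs at the vertices preserve~\eqref{bc}, and along a side \eqref{bc} is a Dirichlet condition for one fixed linear combination of $u_1$ and~$u_2$.

(ii) Assume $0\in\Omega$ and let convex polygons $P_j$ converge to~$\Omega$. Let $p_j,p$ be the gauge functions. The maps $\Phi_j(x)=x\,p(x)/p_j(x)$ from $\Omega$ onto $P_j$ are uniformly bi-Lipschitz and converge to the identity. By convexity, $\nor_j\circ\Phi_j\to\nor$ almost everywhere on~$\partial\Omega$.

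Given $u\in\dom H$, extend $f=(D-i)u$ by zero. By~(i) there are $v_j\in\cD(P_j)$ with $(D-i)v_j=f$ in~$P_j$, and $\|\nabla v_j\|^2+\|v_j\|^2\leq\|f\|^2$. A subsequence of $v_j\circ\Phi_j$ converges weakly in $H^1(\Omega;\Com^2)$ to some~$v$, and the traces converge in~$L^2$. Hence $v\in\cD(\Omega)$. Also $v_j\to v$ weakly in $H^1$ on relatively compact subsets of~$\Omega$. So $(D-i)v=f$, which means $v=u$, and
$\|\nabla u\|^2+\|u\|^2\leq\|f\|^2=\|Du\|^2+\|u\|^2$.
\end{proof}

\subsection{Counting and cutting}
We rescale so that the energy under consideration is~$1$, and write $\mu$ for the rescaled mass. Let $K$ be a bounded Lipschitz open set, and let $\Gamma\subset\partial K$ be a part of the boundary that we call \emph{free}. Consider
\[
 q[u]=\int_K|\nabla u|^2+\mu\int_{\partial K\setminus\Gamma}|u|^2
\]
on the spinors in $H^1(K;\Com^2)$ that satisfy~\eqref{bc} on $\partial K\setminus\Gamma$. Let $\cN_\mu(K,\Gamma)$ be \emph{half} the number of eigenvalues of $q$ not exceeding~$1$. For admissible~$\Omega$, \eqref{form} and Lemma~\ref{Lem.H1} give
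\begin{equation}\label{reduction}
 E_k(\Omega,\mu)\leq1\quad\Longrightarrow\quad k\leq\cN_\mu(\Omega,\emptyset)+n(\Omega).
\end{equation}
By the min-max principle, $\cN_\mu$ does not decrease when $\Gamma$ is enlarged. It is also subadditive when $K$ is cut into pieces and the cuts are declared free. Finally, $\cN_\mu(K,\partial K)$ is the number of eigenvalues not exceeding~$1$ of the scalar Neumann Laplacian.

\begin{lemma}\label{Lem.Neumann}
Let $s\geq3$ be an integer. A square $S$ of side $s$ has $\cN_\mu(S,\partial S)\leq s^2/(4\pi)+s$. Every bounded convex domain $K$ has
\[
 \cN_\mu(K,\partial K)\leq\Big(\frac1{4\pi}+\frac1s\Big)|K|+4s^2(1+|\partial K|).
\]
\end{lemma}

\begin{proof}
Counting lattice points in a quarter disk gives $s^2/(4\pi)+2s/\pi+1$ as a bound for~$S$, which proves the first claim. Cut $K$ by a grid of side~$s$, and apply this to the squares contained in~$K$. At most $4(1+|\partial K|)$ other squares meet~$K$. Subdivide them into unit squares. Each resulting piece of $K$ is convex with diameter less than~$\pi$. Its first positive Neumann eigenvalue is at least $\pi^2/\diam^2>1$ by~\cite{PW}, so it contributes~$1$.
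\end{proof}

\subsection{The strip}
The number of states per unit length in a massless strip of width $h$ is
\[
 d(h)=\frac1\pi\sum_{j\geq1}\Big(1-\frac{(j-\frac12)^2\pi^2}{h^2}\Big)_+^{1/2}.
\]
Comparison with an integral gives
\begin{equation}\label{d.lower}
 d(h)\geq\frac h{4\pi}-\frac1{2\pi}.
\end{equation}
To include the mass, let $\nu_j(s)^2$ and $\varphi_j^s$, $j\geq1$, be the eigenvalues and normalised eigenfunctions of
\[
 a_s[v]=\int_0^1|v'|^2+s|v(1)|^2,\qquad v\in H^1(0,1),\quad v(0)=0 .
\]
Then $\varphi_j^s(\eta)$ is a multiple of $\sin(\nu_j(s)\eta)$, the function $\nu_1$ is the one in~\eqref{G}, and $\nu_j(s)\geq\nu_j(0)=(j-\frac12)\pi$. Testing with $\varphi_1^0$ and using Taylor's formula, we get
\begin{equation}\label{nu}
 \frac{\pi^2}4+2s-Cs^2\leq\nu_1(s)^2\leq\frac{\pi^2}4+2s\qquad(s\geq0).
\end{equation}
For $\mu\in[0,\frac14]$ and $\delta\in(0,1)$ define
\begin{equation}\label{density}
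 d_{\mu,\delta}(h)=
 \begin{cases}
 \dfrac1\pi\Big(1-\dfrac{\nu_1(\mu h)^2}{h^2}\Big)^{1/2}&\text{if }h\in[2,3],\\[2ex]
 d(h)+\delta h&\text{otherwise.}
 \end{cases}
\end{equation}
By~\eqref{nu}, the radicand in the first line exceeds~$\frac18$. We allow an error $\delta h$ only away from the best width, which lies in $[2,3]$. Let $\rho_\mu$ be the maximum of $d_{\mu,\delta}(h)/h$ over $[2,3]$.

\begin{lemma}\label{Lem.strip}
One has $\rho_0=\pi^{-2}$. There are absolute constants $\mu_0,\delta_0,c>0$ such that for $\mu\in[0,\mu_0]$ the following holds. The maximum $\rho_\mu$ exceeds $\frac1{10}$, it is attained at a point $h_\mu=\pi/\sqrt2+O(\mu)$, and
\begin{equation}\label{deficit}
 d_{\mu,\delta_0}(h)\leq\rho_\mu h-c\,h\min\{1,(h-h_\mu)^2\}\qquad\text{for all }h>0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that exactly $J\geq1$ terms of $d(h)$ are positive. The mean of $(j-\frac12)^2\pi^2$ over $j\leq J$ is $\beta^2=\pi^2(4J^2-1)/12$. The Cauchy--Schwarz inequality and $2y\sqrt{1-y^2}\leq1$ give
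\[
 \frac{\pi^2d(h)}h\leq\frac{\pi J}{h}\Big(1-\frac{\beta^2}{h^2}\Big)^{1/2}\leq\frac{\pi J}{2\beta}=\Big(\frac{3J^2}{4J^2-1}\Big)^{1/2}.
\]
This is less than $0.9$ for $J\geq2$. For $J=1$ we have $\pi^2d(h)/h=2y\sqrt{1-y^2}$ with $y=\pi/(2h)$. This function has a unique, non-degenerate maximum $1$ at $h=\pi/\sqrt2\in(2,3)$, and is less than $0.98$ outside $[2,3]$. With $\delta_0=10^{-3}$, it follows that $\pi^2d_{\mu,\delta_0}(h)/h<0.99$ outside $[2,3]$.

On $[2,3]$ the quotient is smooth in $(\mu,h)$. For small $\mu$ its maximum therefore remains unique and uniformly non-degenerate, its position moves by $O(\mu)$, and $\pi^2\rho_\mu\geq0.995$. This proves~\eqref{deficit}.
\end{proof}

\section{Rectangles}\label{Sec.rect}

\subsection{The upper bound}
We extend the bound of~\cite{ABK} for the first eigenvalue to all indices.

\begin{prop}\label{Prop.upper}
The rectangle $(0,a)\times(0,b)$ satisfies $E_k\leq\nu_1(mb)^2/b^2+\pi^2k^2/a^2$. Hence some rectangle of unit area has $E_k\leq G_k(m)$. Moreover, with an absolute constant~$C$,
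\begin{equation}\label{G.expansion}
 \pi^2k+2m\sqrt{2k}-Cm^2\leq G_k(m)\leq\pi^2k+2m\sqrt{2k}.
\end{equation}
\end{prop}

\begin{proof}
Let $\varphi=\varphi_1^{mb}$. The $2k$ spinors
\[
 \sin\frac{j\pi x}a\;\varphi\Big(\frac yb\Big)\begin{bmatrix}1\\-1\end{bmatrix},\qquad
 \sin\frac{j\pi x}a\;\varphi\Big(1-\frac yb\Big)\begin{bmatrix}1\\1\end{bmatrix},\qquad 1\leq j\leq k,
\]
satisfy~\eqref{bc}. By Lemma~\ref{Lem.H1}(i), they are orthogonal both in $L^2$ and for the form~\eqref{form}, with Rayleigh quotients $\nu_1(mb)^2/b^2+\pi^2j^2/a^2$. This proves the first two claims.

Put $z=1/b$ and $z_0=\sqrt{2k}$. By~\eqref{nu}, the expression minimised in~\eqref{G} lies between $g(z)-Cm^2$ and $g(z)$, where
\[
 g(z)=\pi^2k+\frac{\pi^2}4\Big(z-\frac{z_0^2}z\Big)^2+2mz .
\]
Taking $z=z_0$ gives the upper bound in~\eqref{G.expansion}. Since $|z-z_0^2/z|\geq|z-z_0|$, we have $g(z)\geq g(z_0)-4m^2/\pi^2$, which gives the lower bound.
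\end{proof}

\subsection{From rectangles to channels}
Let $I$ be a bounded open interval and let $g_\pm$ be Lipschitz functions on it. Put
\begin{equation}\label{channel}
 K_I=\{(x,y):x\in I,\ -g_-(x)<y<g_+(x)\},\qquad h=g_++g_-,\qquad e=|g_+'|+|g_-'| .
\end{equation}
The point of the next lemma is that the error does not depend on the length of~$I$. We project onto transverse modes, as is usual for waveguides (see~\cite{BBKO} for the Dirac case). We use the modes of the \emph{straight} strip, although they violate~\eqref{bc}. This avoids differentiating the normal, so corners do no harm.

\begin{lemma}\label{Lem.channel}
Given $L\geq3$ and $\delta\in(0,1)$, there are $\eps,C>0$ with the following property. Suppose that $0<\inf h\leq\sup h\leq L$, that $e\leq\eps$ and that $\int_Ie\leq\eps$. Suppose also that $h(I)$ is either contained in $[2,3]$ or disjoint from it. If $\Gamma$ consists of the two vertical ends of~$K_I$, then
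\[
 \cN_\mu(K_I,\Gamma)\leq\int_Id_{\mu,\delta}(h(x))\,\der x+C\qquad\text{for all }\mu\in[0,\tfrac14].
\]
\end{lemma}

\begin{proof}
Constants $C$ in this proof depend only on~$L$. We take $\eps\leq\frac1{10}$. Note that $h$ varies by at most $\eps$ on~$I$.

\emph{Step 1: one cross-section.} We distinguish three cases.
\begin{enumerate}
\item[(a)] If $\inf h<1$, put $J=0$ and $s=0$.
\item[(b)] If $h(I)\subset[2,3]$, put $J=1$ and $s=\mu h(x)$.
\item[(c)] Otherwise put $s=0$ and fix $J=J(L)$ with $(J+\frac12)^2\pi^2\geq2L^2$.
\end{enumerate}
In each case $s\leq\min\{1,\mu h\}$ and $\nu_{J+1}(s)^2\geq2h^2$. For $v\in H^1(0,1)$ let $c_j=(\varphi_j^s,v)$ and $v^\perp=v-\sum_{j\leq J}c_j\varphi_j^s$. Writing $\|\cdot\|_1$ for the norm of $H^1(0,1)$, we claim that
\begin{equation}\label{slice}
 a_s[v]-h^2\|v\|^2+\sum_{j\leq J}\big(h^2-\nu_j(s)^2\big)|c_j|^2-\frac14\|v^\perp\|_1^2\;\geq\;-C|v(0)|\,\|v\|_1 .
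\end{equation}
If $v(0)=0$, the first three terms add up to
$a_s[v^\perp]-h^2\|v^\perp\|^2\geq\frac12a_s[v^\perp]\geq\frac14\|v^\perp\|_1^2$.
The left-hand side of~\eqref{slice} is a uniformly bounded quadratic form on $H^1(0,1)$, so the general case follows by comparing $v$ with $v-v(0)$.

Let $u$ be in the domain of~$q$. For $\eta\in(0,1)$ put
\[
 w(x,\eta)=\sqrt h\;u(x,-g_-+\eta h),\qquad
 v^-(x,\eta)=\frac{w_1-w_2}{\sqrt2}(x,\eta),\qquad
 v^+(x,\eta)=\frac{w_1+w_2}{\sqrt2}(x,1-\eta).
\]
Norms of these functions refer to the variable~$\eta$. On the lower boundary $|i\nor-1|\leq e$, and on the upper boundary $|i\nor+1|\leq e$. Hence \eqref{bc} gives $|v^\pm(x,0)|\leq Ce\|w\|_1$ for almost every~$x$. Since arclength dominates $\der x$ and $s\leq\mu h$,
\[
 q[u]-\int_{K_I}|u|^2\geq\int_{K_I}|\partial_xu|^2+\int_Ih^{-2}\sum_\pm\big(a_s[v^\pm]-h^2\|v^\pm\|^2\big)\,\der x .
\]
In case (a), \eqref{slice} shows that the last sum is at least $(\frac14-C\eps)\|w\|_1^2$. For small $\eps$ we get $\cN_\mu(K_I,\Gamma)=0$. From now on $1\leq h\leq L$.

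\emph{Step 2: reduction to one dimension.} Let $c(x)=(c_j^\pm(x))\in\Com^{2J}$ collect the coefficients of~$v^\pm$, and let $r^2=\sum_\pm\|(v^\pm)^\perp\|_1^2$. Then $c\in H^1(I;\Com^{2J})$ and $\|w\|_1^2\leq2r^2+C|c|^2$. We have
\[
 \partial_xw=\sqrt h\,\partial_xu+\frac{h'}{2h}\,w+\frac{\eta h'-g_-'}h\,\partial_\eta w,
\]
and $\|\partial_x\varphi_j^s\|\leq Ce$. Bessel's inequality gives $|c'|\leq\|\sqrt h\,\partial_xu\|+Ce\|w\|_1$, whence
\[
 \|\sqrt h\,\partial_xu\|^2\geq(1-e)|c'|^2-Ce\|w\|_1^2 .
\]
Combine this with~\eqref{slice}. For small $\eps$ the terms $Cer^2$ are absorbed, and we obtain
\begin{equation}\label{1D}
 q[u]-\int_{K_I}|u|^2\geq\sum_{j\leq J}\sum_\pm\int_I\Big((1-e)|(c_j^\pm)'|^2-V_j|c_j^\pm|^2\Big)+\frac1{8L^2}\int_Ir^2,
\end{equation}
where $V_j=1-\nu_j(s)^2/h^2+Ce$. Let $N_j$ be the number of non-positive eigenvalues of the form $\int_I((1-e)|f'|^2-V_j|f|^2)$ on $H^1(I)$. On a subspace where the left-hand side of~\eqref{1D} is non-positive, the map $u\mapsto c$ is injective and the double sum is non-positive. Therefore $\cN_\mu(K_I,\Gamma)\leq\sum_{j\leq J}N_j$.

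\emph{Step 3: counting.} In case (c), comparison with constant coefficients gives
\[
 N_j\leq1+\frac{|I|}\pi\Big(\frac{(\sup V_j)_+}{1-\eps}\Big)^{1/2}
 \leq1+\frac1\pi\int_I\Big(1-\frac{\nu_j(0)^2}{h^2}\Big)_+^{1/2}+C\sqrt\eps\,|I| .
\]
Sum over $j\leq J$. As $h\geq1$, the claim follows once $CJ\sqrt\eps\leq\delta$.

In case (b) we cannot afford an error proportional to~$|I|$. Put $\kappa=\pi d_{\mu,\delta}(h)$. Then $\frac13\leq\kappa\leq1$, $|\kappa'|\leq Ce$ and $V_1=\kappa^2+Ce$. Let $f\not\equiv0$ be a real solution of $-((1-e)f')'=V_1f$ satisfying the Neumann condition at the left end. Introduce the Pr\"ufer angle $\theta$ by $\tan\theta=\kappa f/((1-e)f')$, starting from~$\frac\pi2$. Then
\[
 \theta'=\frac\kappa{1-e}\cos^2\theta+\frac{V_1}\kappa\sin^2\theta+\frac{\kappa'}\kappa\sin\theta\cos\theta\leq\kappa+Ce .
\]
By Sturm's oscillation theorem, $N_1\leq1+\frac1\pi\int_I\theta'\leq1+\int_Id_{\mu,\delta}(h)+C\eps$.
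\end{proof}

\section{Convex domains}\label{Sec.convex}

Place a bounded convex domain $K$ so that $[0,a]\times\{0\}$ is a diameter. Then $K=K_{(0,a)}$ in the notation~\eqref{channel}, with $g_\pm$ concave and non-negative, and $h$ tends to zero at both ends. Put $\hat h=\max h\leq a$. By concavity,
\begin{equation}\label{slopes}
 e(x)\leq\frac{2\hat h}{\min\{x,a-x\}},\qquad\int_0^ae\leq4\hat h .
\end{equation}
We allow part of the boundary to be free, since this is needed for polygons.

\begin{prop}\label{Prop.convex}
For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. If $K$ is a bounded convex domain, $\Gamma\subset\partial K$ is a union of $p\geq0$ segments and $\mu\in[0,\frac14]$, then
\[
 \cN_\mu(K,\Gamma)\leq\int_0^ad_{\mu,\delta}(h(x))\,\der x+C_\delta\big((1+p)(1+\hat h)+|\Gamma|\big).
\]
\end{prop}

\begin{proof}
Let $s=\lceil4/\delta\rceil$ and $L=32s^2/\delta$, and take $\eps$ from Lemma~\ref{Lem.channel}. We cut $K$ by vertical lines. Each piece $K_I$ is convex, with $|\partial K_I|\leq2|I|+4\hat h$.

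\emph{The thick part.} The set $I_0=\{h>L\}$ is an interval, possibly empty, and $|I_0|\leq|K_{I_0}|/L$. By Lemma~\ref{Lem.Neumann} and~\eqref{d.lower}, the contribution of $K_{I_0}$ is at most
\[
 \Big(\frac1{4\pi}+\frac\delta2\Big)|K_{I_0}|+4s^2(1+4\hat h)\leq\int_{I_0}d_{\mu,\delta}(h)+4s^2(1+4\hat h).
\]

\emph{The exceptional part.} Let $X\subset(0,a)$ consist of the projection of $\Gamma$ and of the points within $2\hat h/\eps$ of $0$ or~$a$. Then $X\setminus I_0$ is a union of at most $p+3$ intervals, of total length at most $|\Gamma|+4\hat h/\eps$. By Lemma~\ref{Lem.Neumann} with $s=3$, such an interval $I$ contributes at most $L|I|+36(1+2|I|+4\hat h)$. The sum of these terms is within the stated error.

\emph{The channels.} On the rest of $(0,a)$ we have $h\leq L$, and $e\leq\eps$ by~\eqref{slopes}. Neither the upper nor the lower boundary is free there. Cut this set at the endpoints of $\{2\leq h\leq3\}$, of which there are at most four. Then cut further, so that $\int_Ie\leq\eps$ on each interval. By~\eqref{slopes}, at most $2p+9+4\hat h/\eps$ intervals are needed, and Lemma~\ref{Lem.channel} applies to each.

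Adding the three contributions and using $d_{\mu,\delta}\geq0$ completes the proof.
\end{proof}

For $\mu\leq\mu_0$, we measure the deviation of $K$ from the best strip by
\[
 \Delta_\mu(K)=\int_0^ah\min\{1,(h-h_\mu)^2\}\,\der x .
\]
Proposition~\ref{Prop.convex} and~\eqref{deficit} give, with absolute constants,
\begin{equation}\label{piece}
 \cN_\mu(K,\Gamma)+c\,\Delta_\mu(K)\leq\rho_\mu|K|+C\big((1+p)(1+\hat h)+|\Gamma|\big).
\end{equation}
By concavity, $h\geq\hat h/2$ on an interval of length at least $a/2\geq\hat h/2$. So $\Delta_\mu(K)\geq\hat h^2/4$ whenever $\hat h\geq8$. For $\Gamma=\emptyset$ the term $C\hat h$ can thus be absorbed, and after changing the constants,
\begin{equation}\label{convex.count}
 \cN_\mu(K,\emptyset)+c\,\Delta_\mu(K)\leq\rho_\mu|K|+C\qquad(0\leq\mu\leq\mu_0).
\end{equation}

\section{Triangles}\label{Sec.tri}

The cross-sections of a triangle take all widths from $0$ to $\hat h$ equally often. This averaging cancels the gain of the best strip.

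\begin{proof}[Proof of Theorem~\ref{Thm.tri}]
Put $\Phi(y)=\sqrt{1-y^2}-y\arccos y$ for $0\leq y\leq1$, and $\Phi(y)=0$ for $y>1$. This function is convex, with integral~$\pi/8$. Integrating $d$ term by term, and bounding midpoint values by averages, we find
\[
 \int_0^td(h)\,\der h=\frac t\pi\sum_{j\geq1}\Phi\Big(\frac{(j-\frac12)\pi}t\Big)\leq\frac{t^2}{\pi^2}\int_0^\infty\Phi=\frac{t^2}{8\pi}.
\]
For a triangle $T$ the function $h$ rises linearly from $0$ to $\hat h$ and returns linearly to~$0$. Hence
\[
 \int_0^ad(h(x))\,\der x=\frac a{\hat h}\int_0^{\hat h}d(h)\,\der h\leq\frac{|T|}{4\pi},\qquad\hat h^2\leq2|T| .
\]
Now let $|T|=1$ and $E=E_k(T,0)$. Apply~\eqref{reduction} and Proposition~\ref{Prop.convex} to $\sqrt E\,T$ with $\mu=0$. This gives
\[
 k\leq\Big(\frac1{4\pi}+\delta\Big)E+C_\delta(1+\sqrt E)
\]
for every $\delta\in(0,1)$. Together with~\eqref{scaling}, it follows that $\lambda_k^2\geq4\pi k-o(k)$ uniformly in~$T$. Conversely, testing~\eqref{form} on $H_0^1(T;\Com^2)$ bounds $E_k(T,m)$ by the $k$-th Dirichlet eigenvalue. For a fixed triangle this is $4\pi k+o(k)$ by Weyl's law.
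\end{proof}

\section{Polygons}\label{Sec.poly}

A non-convex polygon can be cut into convex pieces, but long cuts are expensive in~\eqref{piece}. We first remove large squares. They hold fewer states per unit area than the best strip, and the difference pays for the cuts that their removal requires.

\begin{prop}\label{Prop.poly}
There is an absolute constant $C$ such that every polygonal set $\Omega$ with $n$ vertices satisfies $\cN_\mu(\Omega,\emptyset)\leq\rho_\mu|\Omega|+Cn$ for $0\leq\mu\leq\mu_0$.
\end{prop}

\begin{proof}
Let $R\geq3$ be an integer, to be chosen below. Remove from $\Omega$ all the closed squares of a grid of side $R$ that it contains, and let $M$ be their number. The remaining open set contains no disk of radius~$2R$, and it has at most $n+4M$ reflex corners.

We eliminate these corners one at a time. At a reflex corner of angle $\omega\in(\pi,2\pi)$, consider the two cones of half-aperture $\pi/12$ around the trisectors. Each cone contains a ray that meets the boundary of the current set within distance~$10R$. Otherwise the set would contain a sector of radius $10R$ and aperture~$\pi/6$, hence a disk of radius~$2R$. In each cone in turn, cut along such a ray up to its first boundary point. The three new angles at the corner are at most $\omega/3+\pi/6<\pi$. At its far end a cut only subdivides an existing angle, so the number of reflex corners decreases. After at most $2(n+4M)$ cuts none is left, and every component $K$ is a convex polygon.

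The boundary of~$\Omega$, the sides of the squares and the cuts form a planar straight-line graph. It has at most $3(n+4M)$ vertices, hence at most $9(n+4M)$ edges. Each edge borders at most two pieces. Thus, if $p_K$ is the number of free edges of~$K$,
\[
 \sum_K(1+p_K)\leq36(n+4M).
\]
Free edges have length at most~$10R$. Moreover, $K$ contains a triangle with base $\diam K$ and height at least~$\hat h/2$. The inradius of this triangle is at least $\hat h/6$, so $\hat h\leq12R$.

Apply~\eqref{piece} to the pieces $K$ and Lemma~\ref{Lem.Neumann} to the squares. With $C$ independent of~$R$,
\[
 \cN_\mu(\Omega,\emptyset)\leq\rho_\mu|\Omega|-\Big(\rho_\mu-\frac1{4\pi}\Big)MR^2+CR(n+M).
\]
Since $\rho_\mu>\frac1{10}>\frac1{4\pi}$, a sufficiently large absolute $R$ makes the total coefficient of $M$ negative.
\end{proof}

\section{Optimal values and shapes}\label{Sec.opt}

Let $\Omega$ be admissible with unit area. Put $E=E_k(\Omega,m)$ and $\mu=m/\sqrt E$. Then $K=\sqrt E\,\Omega$ has area~$E$, and $E_k(K,\mu)=1$. By \eqref{reduction}, \eqref{convex.count} and Proposition~\ref{Prop.poly}, there is an absolute constant $C_0$ such that
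\begin{equation}\label{count}
 k\leq\rho_\mu E+C_0\,n(\Omega)\qquad\text{if }\mu\leq\mu_0 .
\end{equation}
For such $\mu$ put $b=h_\mu/\sqrt E$. The definition of $\rho_\mu$ then reads
\begin{equation}\label{identity}
 E=\frac{\nu_1(mb)^2}{b^2}+\pi^2b^2(\rho_\mu E)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Thm.Polya}]
By~\eqref{scaling} we may assume $m=0$ and $|\Omega|=1$. The claim is then~\eqref{count}, since $\rho_0=\pi^{-2}$.
\end{proof}

The constant $\pi^2$ is sharp by Proposition~\ref{Prop.upper}. To see that the remainder has the right order, take $m=0$ and $j<k$. A square of area~$7$ has $E_1<1$ by \cite[Lemma~4.2]{KLS}, and some rectangle of area $\pi^2(k-j)$ has $E_{k-j}\leq1$. The disjoint union of this rectangle and $j$ such squares has $4j+4$ vertices and satisfies $E_k|\Omega|\leq\pi^2k-2j$.

\begin{proof}[Proof of Theorem~\ref{Thm.value}]
The upper bound is Proposition~\ref{Prop.upper}. For the lower bound take $c=\mu_0$ and $\Omega\in\mathcal A$. If $k\leq2C_0n$, then $G_k(m)\leq Cn$ by~\eqref{G.expansion}, and there is nothing to prove. Otherwise \eqref{scaling} and the massless case of~\eqref{count} give $E\geq\pi^2k/2$. Hence $\mu\leq\mu_0$ and $kb^2\leq18/\pi^2$. By \eqref{count} and~\eqref{identity},
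\[
 E\geq\frac{\nu_1(mb)^2}{b^2}+\pi^2b^2(k-C_0n)^2\geq G_k(m)-2\pi^2C_0n\,kb^2\geq G_k(m)-36C_0n .
\]
The expansion for fixed $m$ follows from~\eqref{G.expansion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm.shape}]
Let $k$ be large and $\Omega=\Omega_k$. Constants may now depend on $m$ and~$B$. By Theorem~\ref{Thm.Polya} and~\eqref{G.expansion},
\begin{equation}\label{sizes}
 E=\pi^2k+O(\sqrt k),\qquad\mu=O(k^{-1/2}),\qquad h_\mu=\frac\pi{\sqrt2}+O(k^{-1/2}).
\end{equation}
Comparing~\eqref{identity} with $E\leq G_k(m)+B$ gives $(\rho_\mu E)^2\leq k^2+B/(\pi b)^2\leq k^2+Ck$. So $\rho_\mu E\leq k+C$, and \eqref{reduction} and~\eqref{convex.count} yield $\Delta_\mu(K)\leq C$. In particular $\hat h\leq C$. Also $\hat h>1$, for otherwise $\Delta_\mu(K)=E$.

The set $\{h\leq1\}$ consists of two end intervals. By concavity its length is at most $2\int_{\{h\leq1\}}h\leq2\Delta_\mu(K)$. Consequently the concave function $f=h-h_\mu$ satisfies $\int_0^af^2\leq C$. It follows that $|E-ah_\mu|\leq\int_0^a|f|\leq C\sqrt a$, that is,
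\begin{equation}\label{diam}
 \diam K=a=E/h_\mu+O(\sqrt k).
\end{equation}

Let $x_0$ be a maximum point of~$h$, say $x_0\leq a/2$. Concavity gives $f(x_0)\leq2f(\frac{x_0+x}2)-f(x)$. Averaging over $x\in(x_0,a)$, we get
\[
 \hat h-h_\mu=f(x_0)\leq\frac{10}a\int_0^a|f|\leq Ck^{-1/2}.
\]
At the two ends of the longest vertical chord, $K$ has parallel supporting lines. Hence $\width K\leq\hat h$. On the other hand, $K$ lies in a rectangle of sides $\width K$ and~$a$, so $\width K\geq E/a\geq h_\mu-Ck^{-1/2}$. Thus $\width K=h_\mu+O(k^{-1/2})$. Dividing this and~\eqref{diam} by~$\sqrt E$ and using~\eqref{sizes} proves the theorem.
\end{proof}

\section{General domains}\label{Sec.general}

\subsection{A bound independent of the shape}
On a general Lipschitz set $\|Du\|$ does not control $\|\nabla u\|$, and the preceding method is unavailable. We work instead with the \emph{squares} of the components of a spinor. Extended by zero, they have $\bar\partial$-derivatives that are measures, with mass controlled independently of the boundary. We make them oscillate by imposing quadratic conditions, which over $\Com$ cost one dimension each, just as linear conditions do.

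\begin{proof}[Proof of Theorem~\ref{Thm.general}]
By~\eqref{scaling} we may take $m=0$. Put $\lambda=\lambda_k$, and let $V$ be the span of the eigenfunctions with eigenvalues in $[-\lambda,\lambda]$. Then $\dim V\geq2k$. For $u\in V$ we have $\|Du\|\leq\lambda\|u\|$, and so $\|u\|_{\partial\Omega}^2\leq2\lambda\|u\|^2$ by~\eqref{anti}.

Extend $F_1=u_1^2$ and $F_2=\bar u_2^2$ by zero to~$\Com$. With $\bar\partial=\frac12(\partial_1+i\partial_2)$ and $\sigma$ the arclength measure on~$\partial\Omega$,
\[
 \bar\partial F_1=2u_1(\bar\partial u_1)\,1_\Omega-\tfrac12\nor\,u_1^2\,\sigma .
\]
The same holds for $F_2$ with $\bar u_2$ in place of~$u_1$. These formulae are clear for smooth spinors and extend by density. The total variations therefore satisfy
\[
 |\bar\partial F_1|(\Com)+|\bar\partial F_2|(\Com)\leq\|u\|\,\|Du\|+\tfrac12\|u\|_{\partial\Omega}^2\leq2\lambda\|u\|^2 .
\]
Let $s=4\sqrt{|\Omega|/k}$ and $\phi=(\pi s^2)^{-1}1_{\{|z|<s\}}$. The function $(\pi z)^{-1}(1-|z|^2/s^2)_+$ has $L^1$-norm $4s/3$, and its $\bar\partial$-derivative is the unit point mass minus~$\phi$. Hence
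\begin{equation}\label{smoothing}
 \sum_{l=1,2}\|F_l-F_l*\phi\|_{L^1}\leq\frac83\,s\lambda\|u\|^2 .
\end{equation}

Two disks of radius $s$ whose centres are at distance $t$ have a set difference of area at most~$2st$. Therefore $\|\phi(\cdot-\zeta)-\phi\|_{L^1}\leq4|\zeta|/(\pi s)$, and the local density $\vartheta=1_\Omega*\phi$ has Lipschitz constant at most $2/(\pi s)$. Tile the plane by squares $Q$ of side~$s/2$. Call $Q$ \emph{full} if the mean of $\vartheta$ over $Q$ exceeds~$\frac14$. Since $\int\vartheta=|\Omega|=ks^2/16$, there are fewer than $k$ full squares. The conditions
\[
 \int_{Q\cap\Omega}u_1^2=\int_{Q\cap\Omega}u_2^2=0\qquad\text{for every full }Q
\]
form a system of fewer than $\dim V$ homogeneous polynomial equations on the complex vector space~$V$. By the projective dimension theorem, it has a solution $u\neq0$. Fix one.

On a full square, $F_l$ has mean zero. Subtracting the translate of $\phi$ to the centre of $Q$ gives
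\[
 \|(F_l1_Q)*\phi\|_{L^1}\leq\frac{\sqrt2}\pi\int_Q|F_l|\leq\frac34\int_Q|F_l| .
\]
On any other square, $\vartheta\leq\frac14+\frac{\sqrt2}\pi<\frac34$, so
\[
 \int_\Omega|(F_l1_Q)*\phi|\leq\int_Q|F_l|\,\vartheta\leq\frac34\int_Q|F_l| .
\]
Summing over $Q$ and $l$ and using~\eqref{smoothing}, we obtain
\[
 \|u\|^2=\sum_{l=1,2}\int_\Omega|F_l|\leq\Big(\frac34+\frac83\,s\lambda\Big)\|u\|^2 .
\]
Thus $s\lambda\geq\frac3{32}$, that is, $\lambda^2|\Omega|\geq9k/16384>k/2000$.
\end{proof}

\subsection{Unions of disks}
We close with some remarks on the best constant. Let $m=0$. The positive eigenvalues of the unit disk are the roots of $J_{l+1}=\pm J_l$, $l\geq0$, and the first is $\lambda_*=1.43469\dots$. A union of $k$ equal disks therefore has
\[
 \lambda_k^2|\Omega|=\pi\lambda_*^2k\approx2.058\,\pi k .
\]
By Theorem~\ref{Thm.Polya}, a polygonal set can match this for large $k$ only if its number of vertices is at least of order~$k$.

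For smooth simply connected domains the disks are nearly optimal, as a consequence of Martynyuk's work. He proved that $\lambda_{2k}^2\operatorname{Area}\geq4\pi k$ for every metric on the sphere \cite[Theorem~1.1]{M}, and this extends to continuous conformal factors by \cite[Proposition~2.3]{M}. The double of $\Omega$ is such a sphere, of area $2|\Omega|$. Each eigenfunction on $\Omega$ extends to it by even reflection, and the quaternionic structure supplies an odd partner. Hence $\lambda_k^2|\Omega|\geq2\pi k$.

Unions of disks already matter for $k=3$. The ratios $J_{l+1}/J_l$ increase between their poles and, before the first pole, decrease in~$l$. The values $J_0(2.5)\approx-0.048$, $J_1(2.5)\approx0.497$ and $J_2(2.5)\approx0.446$ then show that $\lambda_*$ is the only eigenvalue of the unit disk in $(0,2.5]$. Since $\sqrt3\,\lambda_*<2.5$, three equal disks have a smaller third eigenvalue than one disk of the same total area. This confirms the conjecture of~\cite{ABK} that the disk fails to minimise $\lambda_3$ for some mass.

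For $m=1$ and unit area, the inequality $\|Hu\|\leq\|Du\|+\|u\|$ shows that three equal disks have $\lambda_3\leq\sqrt{3\pi}\,\lambda_*+1<5.41$. This is below the value $5.6289$ computed in~\cite{ABK} by a search among star-shaped domains. We are led to the following statement, which we have not been able to prove.

\begin{conj}\label{Conj.disks}
For $m=0$ and every $k\geq1$, the union of $k$ equal disks minimises $\lambda_k$ among bounded Lipschitz open sets of given area.
\end{conj}

\end{document}
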